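# One View Suffices: A Short Proof of the Simplex Bound in Graph Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The InfoNCE objective of graph contrastive learning (GCL) favors a regular simplex of node representations, whatever the edges of the graph. Wu et al. (2026) recently quantified this preference with a lower bound that holds in every embedding dimension. We give a shorter proof of their theorem, with the same constant and the same equality case. Keeping one random view of each node reduces the problem to a single set of unit vectors. One-variable convexity and the Cauchy–Schwarz inequality then finish the proof, without a Hessian estimate, a matrix Taylor expansion, or a spectral comparison. The argument also shows that optimal views coincide in every dimension, and it improves the constant at temperatures below $1/2$.

## 1 Introduction

Contrastive learning trains an encoder to recognize two views of the same instance among many others (Oord et al., 2018; Chen et al., 2020). In GCL the instances are nodes, and a standard objective is the symmetric InfoNCE loss of GRACE (Zhu et al., 2020). Wu et al. (2026) observe that prolonged minimization of this loss can erase structural information. Their explanation rests on their Theorem 1: for $N$ nodes, the optimum is an aligned regular simplex when the dimension $d$ is at least $N-1$, and smaller dimensions incur an explicit penalty.

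The description of the optimum for $d\ge N-1$ was already available (Koromilas et al., 2024). The dimension penalty is the harder part, and the only proof we know is that of Wu et al. It treats the loss as a function of a $2N\times2N$ Gram matrix, expands this function around the simplex, and bounds the distance from the simplex to Gram matrices of rank at most $d$.

This leads to a natural question: *can the full bound be obtained from convexity in one variable?* We show that it can, by combining two earlier ideas. The first is to replace a group of related samples by one random representative (Awasthi et al., 2022). The second is the double use of Jensen's inequality by Lu & Steinerberger (2020). Their argument discards two nonnegative quantities. We keep both, and their sum pays for the dimension penalty. Appendix A gives a fuller account of earlier work.

*Our contributions* are the following:

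- We prove Theorem 1 of Wu et al. (2026) at full strength in three short steps, using only the scalar Taylor, Jensen, and Cauchy–Schwarz inequalities.
- We deduce from the same steps that every minimizer has identical views, that the constant can be improved, and that the loss controls the distance of each view from the simplex.

## 2 Preliminaries

**Notations.** There are $N\ge2$ nodes, and $m:=N-1$. A *view* is a matrix $\mathbf Z\in\mathbb R^{N\times d}$ whose rows $z_1,\dots,z_N$ are unit vectors. The temperature is $\tau>0$, and $[x]_+:=\max\{x,0\}$. We abbreviate

$$
\ell_*:=\log\big(1+2m\,e^{-N/(m\tau)}\big),\qquad c:=e^{-2/\tau}\min\Big\{\frac1\tau,\frac1{2\tau^2}\Big\}.
$$

**Graph contrastive learning.** Given two views $\mathbf Z^1,\mathbf Z^2$, each anchor $z_i^a$ is contrasted with both representations of every other node. The loss of this anchor and the overall objective are

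$$
\mathcal L_i^a:=\log\Big(1+\sum_{j\ne i}\sum_{b=1}^2 e^{(z_i^a\cdot z_j^b-z_i^1\cdot z_i^2)/\tau}\Big),\qquad
\mathcal L_{\rm con}(\mathbf Z^1,\mathbf Z^2):=\frac1{2N}\sum_{i=1}^N\sum_{a=1}^2\mathcal L_i^a. \tag{1}
$$

## 3 Theoretical Analysis

We first state the theorem, then describe the new argument and compare it with the original. Complete proofs are in Appendix B.

### 3.1 The Simplex Bound in Every Dimension

**Theorem 1 (Simplex Bound; Wu et al., 2026).** *For all $N\ge2$, $d\ge1$ and $\tau>0$, any two views satisfy*

$$
\mathcal L_{\rm con}(\mathbf Z^1,\mathbf Z^2)\ \ge\ \ell_*+c\Big[\frac1d-\frac1{N-1}\Big]_+ .
$$

*For $d\ge N-1$, equality occurs exactly when $z_i^1=z_i^2=:z_i$ for all $i$ and $z_i\cdot z_j=-1/(N-1)$ for all $i\ne j$.*

The first term is the loss of two identical regular simplices. The second is the constant $C_{N,d,\tau}$ of Wu et al., which is positive precisely when such a simplex does not fit in $\mathbb R^d$.

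### 3.2 Variance and Imbalance Determine the Dimension Penalty

Suppose we keep one representation of each node, chosen by a fair coin, and use it in both views. The logarithm is concave, so the loss does not increase on average. It therefore suffices to study a single view $\mathbf Z$.

A view can differ from a regular simplex in two ways. Its sum $v=\sum_i z_i$ may be nonzero, or some node may be unequally similar to the others. Let $V$ be the total squared deviation of the similarities $z_i\cdot z_j$, $j\ne i$, from their row means. The rest of the proof is the chain

$$
\mathcal L_{\rm con}(\mathbf Z,\mathbf Z)-\ell_*\ \ge\ c\,\frac{V+\|v\|^2}{N^2}\ \ge\ c\Big[\frac1d-\frac1m\Big]_+ .
$$

The first inequality does not involve the dimension, and the second does not involve the loss. The first also explains the minimum in $c$: the slope of $e^{(s-1)/\tau}$ produces the term $\|v\|^2$, and its curvature produces the term $V$.

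Table 1 lists the parts of the original proof that are replaced. Both proofs use the Welch bound, and both absorb the row means into a first-order term through $(z_i\cdot v)^2\le\|v\|^2$.

Table 1: Comparison with Appendix C.1 of Wu et al. (2026).

| Task | Original proof | This proof |
|---|---|---|
| Two views | $2N\times2N$ Gram matrix $G$ and block simplex matrix $G_*$ | One coin per node |
| Second-order term | Log-sum-exp Hessian bound and Taylor expansion from $G_*$ to $G$ | Taylor's inequality for one exponential |
| First-order term | Derivative of the matrix objective at $G_*$ | Jensen's inequality for one increasing function |
| Dimension penalty | Bound on $\lVert G-G_*\rVert_F$ from the Welch bound, the spectrum of $G_*$, and a semidefinite trace inequality | The Welch bound, inserted directly into $V$ |

Corollaries 1 and 2 in Appendix B.2 record further consequences. One is the stability estimate on which Wu et al. base their corollary about structural alignment, so that application is also covered.

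## 4 Conclusion

The simplex bound for GCL reduces to a statement about one set of unit vectors. For such a set, the excess loss controls the sum of a variance and an imbalance, and this sum is bounded below in terms of the dimension. These two facts give the constant of Wu et al. (2026) and the equality case together.

# Appendix

## A Related Work

### A.1 Simplex Optima of Contrastive Objectives

Lu & Steinerberger (2020, Theorem 2) show that the simplex minimizes a one-view cross-entropy loss when $d\ge N-1$. They apply Jensen's inequality within each row of similarities and then across rows. Step 2 below follows their argument and adds the classical variance remainder in Jensen's inequality (see, e.g., Liao & Berg, 2019). Cho et al. (2023) carry the Jensen argument over to a two-sided contrastive loss. Koromilas et al. (2024) identify the minimizers for $d\ge N-1$ in a family of losses that includes (1). None of these simplex theorems gives a dimension penalty.

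Awasthi et al. (2022) study a population loss with disjoint latent classes. They show that mapping a whole class to the representation of one random member does not increase the expected loss. Step 1 adapts their idea to the finite objective (1), with the two views of a node in the role of a class.

### A.2 More Nodes than Dimensions

Wang & Isola (2020) analyze the limit of infinitely many negatives, and Alcala et al. (2026) study softmax classification in the orthoplex regime. Lu & Steinerberger (2020) observe that the high-temperature expansion of their loss involves $\|\sum_i z_i\|^2$ and the frame potential $\sum_{i,j}(z_i\cdot z_j)^2$ of Benedetto & Fickus (2003). The lower bound $N^2/d$ on this potential is due to Welch (1974), and we reprove it in (6). The explicit bound for all $N$, $d$ and $\tau$ is due to Wu et al. (2026).

## B Theoretical Analysis

Appendix B.1 contains the whole proof of the theorem. The consequences in Appendix B.2 are not needed for it.

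### B.1 Proof of Theorem 1

**Theorem 1 (Simplex Bound, restated).** *With $m=N-1$, any two views satisfy $\mathcal L_{\rm con}\ge\ell_*+c\,[1/d-1/m]_+$. For $d\ge m$, equality occurs exactly when the views coincide and $z_i\cdot z_j=-1/m$ for all $i\neq j$.*

*Proof.* Put $f(s):=e^{(s-1)/\tau}$ and $g(s):=\log(1+2mf(s))$. Then $g(-1/m)=\ell_*$, and $g$ is convex because $x\mapsto\log(1+e^x)$ is. On $[-1,1]$,

$$
f\le1,\qquad f'\ge c,\qquad f''\ge2c,\qquad g'=\frac{2mf'}{1+2mf}\ge\frac{mc}{N}.
$$

**Step 1: Keep one view.** Choose $\sigma_1,\dots,\sigma_N\in\{1,2\}$ independently and uniformly, and let $\mathbf Z$ have rows $z_i:=z_i^{\sigma_i}$. Set $s_{ij}:=z_i\cdot z_j$ and $A_i:=1+2\sum_{j\ne i}f(s_{ij})$. Since $z_i^1\cdot z_i^2\le1$ and $\log$ is concave,

$$
\mathcal L_i^a\ \ge\ \log\mathbb E[A_i\mid\sigma_i=a]\ \ge\ \mathbb E[\log A_i\mid\sigma_i=a].
$$

The first inequality is strict unless $z_i^1=z_i^2$. Averaging over $i$ and $a$ gives

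$$
\mathcal L_{\rm con}(\mathbf Z^1,\mathbf Z^2)\ \ge\ \mathbb E\Big[\frac1N\sum_i\log A_i\Big],\quad\text{strictly unless }\mathbf Z^1=\mathbf Z^2. \tag{2}
$$

**Step 2: Apply convexity.** Fix any outcome $\mathbf Z$, and write

$$
v:=\sum_i z_i,\qquad \mu_i:=\frac1m\sum_{j\ne i}s_{ij}=\frac{z_i\cdot v-1}{m},\qquad V_i:=\sum_{j\ne i}(s_{ij}-\mu_i)^2,\qquad V:=\sum_iV_i .
$$

Expand each $f(s_{ij})$ around $\mu_i\in[-1,1]$. The linear terms sum to zero and $f''\ge2c$, so $A_i\ge1+2mf(\mu_i)+2cV_i$. Since $A_i\le2N$ and $\log$ has slope at least $1/(2N)$ on $(0,2N]$,

$$
\log A_i\ \ge\ g(\mu_i)+\frac{cV_i}{N}. \tag{3}
$$

The $\mu_i$ have mean $-1/m+\|v\|^2/(Nm)$. Jensen's inequality and $g'\ge mc/N$ therefore give

$$
\frac1N\sum_i\log A_i\ \ge\ g\Big(-\frac1m+\frac{\|v\|^2}{Nm}\Big)+\frac{cV}{N^2}\ \ge\ \ell_*+c\,\frac{V+\|v\|^2}{N^2}. \tag{4}
$$

**Step 3: Use the dimension.** Apply Cauchy–Schwarz, first to each $z_i\cdot v$ and then to the $d$ diagonal entries of $\mathbf Z^\top\mathbf Z$:

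$$
m\sum_i\mu_i^2=\frac{\sum_i(z_i\cdot v)^2-2\|v\|^2+N}{m}\ \le\ \|v\|^2+\frac Nm, \tag{5}
$$

$$
\sum_{i,j}s_{ij}^2=\|\mathbf Z^\top\mathbf Z\|_F^2\ \ge\ \frac{(\operatorname{tr}\mathbf Z^\top\mathbf Z)^2}{d}=\frac{N^2}{d}. \tag{6}
$$

Since $V=\sum_{i,j}s_{ij}^2-N-m\sum_i\mu_i^2$ and $N+N/m=N^2/m$, it follows that

$$
V+\|v\|^2\ \ge\ N^2\Big(\frac1d-\frac1m\Big). \tag{7}
$$

The left side is also nonnegative, so (2), (4) and (7) prove the bound.

**Equality.** Let $d\ge m$ and $\mathcal L_{\rm con}=\ell_*$. By (4), inequality (2) cannot be strict, so $\mathbf Z^1=\mathbf Z^2=\mathbf Z$. Then (4) forces $V=0$ and $v=0$, which gives $s_{ij}=\mu_i=-1/m$ for all $i\ne j$. Conversely, in such a configuration every anchor has loss $\ell_*$ by (1). $\square$

### B.2 Alignment and Stability

The first consequence is a finite-sample counterpart of the collapse theorem of Awasthi et al. (2022).

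**Corollary 1 (Optimal Views Coincide).** *In every dimension $d\ge1$, each global minimizer of $\mathcal L_{\rm con}$ over pairs of views has $\mathbf Z^1=\mathbf Z^2$.*

*Proof.* The quantity $\frac1N\sum_i\log A_i$ equals $\mathcal L_{\rm con}(\mathbf Z,\mathbf Z)$. If $\mathbf Z^1\ne\mathbf Z^2$, then (2) is strict, so some outcome $(\mathbf Z,\mathbf Z)$ has smaller loss. $\square$

The second uses the fact that (4) needs the slope of $g$ only to the right of $-1/m$.

**Corollary 2 (Improved Constant and Stability).** *Let $N\ge3$ and $\tilde c:=e^{-2/\tau}/(2\tau^2)$. Then*

$$
\mathcal L_{\rm con}-\ell_*\ \ge\ \tilde c\,\max\Big\{\frac1d-\frac1m,\ \ \frac1{4N^2}\sum_{a,b}\sum_{i\ne j}\Big(z_i^a\cdot z_j^b+\frac1m\Big)^2\Big\}.
$$

*Proof.* Since $f''\ge2\tilde c$ on $[-1,1]$, inequality (3) holds with $\tilde c$ in place of $c$. For $s\in[-1/m,1]$ we have $s\ge-1/2$, and hence

$$
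g'(s)\ \ge\ \frac mN f'(s)\ \ge\ \frac{e^{-3/(2\tau)}}{2\tau}\ \ge\ \tilde c .
$$

The last step is $e^x\ge2x$ at $x=1/(2\tau)$. Thus (4) improves to

$$
\frac1N\sum_i\log A_i\ \ge\ \ell_*+\frac{\tilde c}{N^2}\Big(V+\frac Nm\|v\|^2\Big).
$$

By (7), the expression in parentheses is at least $N^2(1/d-1/m)$. It is also at least

$$
V+\frac1m\sum_i(z_i\cdot v)^2=\sum_{i\ne j}\Big(s_{ij}+\frac1m\Big)^2.
$$

Take expectations and apply (2), noting that for $i\ne j$ the pair $(\sigma_i,\sigma_j)$ is uniform on $\{1,2\}^2$. $\square$

The dimension penalty vanishes for $N=2$, so Theorem 1 holds with $\tilde c$ in place of $c$ for all $N\ge2$. For $\tau<1/2$, this multiplies the penalty by $1/(2\tau)>1$.

Finally, let $S_*$ be the $N\times N$ matrix with diagonal entries $1$ and all other entries $-1/m$. For $N\ge3$, the terms with $a=b=1$ in Corollary 2 give

$$
\frac{\|\mathbf Z^1(\mathbf Z^1)^\top-S_*\|_F}{N}\ \le\ 2\sqrt{\frac{\mathcal L_{\rm con}-\ell_*}{\tilde c}} .
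$$

Since $\tilde c\ge c$, this implies the one-view estimate used in Corollary 1 of Wu et al. (2026).
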